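# Translation-Resolving Feature Extraction: Minimal Dimension and the Limits of Pooling

Claude

*Autonomous unpublished manuscript*

## Abstract

In the discrete deep convolutional networks of Wiatowski et al., 2016, pooling reduces the number of features and leaves translation covariance guaranteed only on a rough grid. This paper asks how few features suffice to tell every signal of length $N$ from each of its distinct translates. A linear map needs $N-1$ complex features. With general Lipschitz-continuous non-linearities and pooling operators, the exact answer is $N/2$ for even $N$ and $N/p+1$ for odd $N$, where $p$ is the smallest prime factor of $N$. For prime $N$, two features therefore suffice. Polynomially bounded condition numbers are achievable with $O(N/p)$ features for composite $N$, and with $O(N^{\varepsilon})$ features for prime $N$. The lower bound rests on a sharp form of the coincidence theorem of Cohen and Connett, which we establish.

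## 1. Introduction

The theory of deep convolutional neural networks (DCNNs) is largely concerned with what features ignore, notably translations and deformations (Mallat, 2012; Bruna & Mallat, 2013). In registration and landmark detection, however, the translation is the quantity to be estimated.

Both aspects appear in (Wiatowski et al., 2016), which treats DCNNs on $N$-periodic signals with arbitrary filters, Lipschitz non-linearities, and Lipschitz pooling operators. For three standard pooling operators, the features are shown to be translation-covariant on a grid that becomes rougher with depth. This is offered as an explanation for the finding that landmark detection relies on shallow layers. Localization does not require covariance, though. It requires only that different positions produce different features. We therefore ask:

*How far can pooling reduce the dimension of the feature vector before some signal is confused with one of its translates?*

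Related work concerns other properties. Adaptive sub-sampling makes pooling consistent under translations, but is discontinuous (Chaman & Dokmanić, 2021). Obstructions to choosing a canonical pose continuously are given in (Dym et al., 2024). The effect of pooling on separation capacity is analyzed in (Häberle & Bölcskei, 2026).

The closest results are topological. Let $\mathbb Z_p$, $p$ prime, act freely on the sphere $\mathbb S^r$. If

$$r\ge (p-1)(M-1)+1,\tag{1}$$

then every continuous map $\mathbb S^r\to\mathbb R^M$ identifies two points of some orbit (Cohen & Connett, 1974; Cohen & Lusk, 1976). Later extensions (Karasev & Volovikov, 2011; Blagojević et al., 2015) have the same threshold in this case, and the index computation in the latter paper shows that the standard cohomological index cannot improve it. Maps that are injective on orbits have also been studied as embeddings of covering spaces into trivial bundles (Hansen, 1978).

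**Contributions.** We determine the minimal number of features for every $N$ and show that it is attained by a piecewise linear map. We then obtain explicit stability guarantees at a moderate cost in dimension, and derive consequences for individual layers. Finally, we find the exact threshold in the coincidence theorem. It is lower than (1) for every $p\ge5$.

**Notation.** $H_N$ is the space of $N$-periodic signals $f:\mathbb Z\to\mathbb C$, with the norm $\|\cdot\|_2$ taken over one period. We write $\hat f$ for the discrete Fourier transform, $*$ for circular convolution, $(T_mf)[j]:=f[j-m]$, and $(\nabla f)[j]:=f[j+1]-f[j]$. A signal is *aperiodic* if its $N$ translates are distinct. Throughout, $N\ge2$, $p$ is the smallest prime factor of $N$, and $n:=N/p$.

## 2. The network architecture

We use the architecture of (Wiatowski et al., 2016). Layer $d$, $1\le d\le D$, consists of finitely many filters $g_{\lambda_d}$, a point-wise $L_d$-Lipschitz non-linearity $\rho_d$, and an $R_d$-Lipschitz pooling operator $P_d:H_{N_d}\to H_{N_{d+1}}$, where $N_1=N$ and $N_{d+1}=N_d/S_d$. It maps each incoming signal $h$ to the signals $P_d(\rho_d(h*g_{\lambda_d}))$.

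The feature vector $\Phi_\Omega(f)$ collects, for $0\le d<D$, the signals in layer $d$ convolved with an output-generating atom $\chi_d$. Layers with $\chi_d=0$ are omitted. The *dimension* of $\Phi_\Omega$ is the number of complex entries of this vector. We call the network *admissible* if $\max\{B_d,B_dL_d^2R_d^2\}\le1$ for all $d$, where $B_d$ is the Bessel bound of $\{g_{\lambda_d}\}\cup\{\chi_{d-1}\}$.

With sub-sampling, average pooling, or max-pooling, the features in layer $d$ satisfy

$$\Phi^d_\Omega(T_Sf)=T_1\Phi^d_\Omega(f),\qquad S=S_1\cdots S_d,\tag{2}$$

by Theorem 2 iv) of that paper. General pooling operators need not satisfy (2).

We will also refer to the class $\mathcal C^{N,K}_{\rm CART}$ of sampled cartoon functions. All we use is that it contains the samples $c(j/N)$, $0\le j<N$, of every $K$-Lipschitz function $c$.

## 3. Translation-resolving features

**Definition 1.** A map $\Phi:H_N\to\mathbb R^M$ is *translation-resolving* if $\Phi(T_mf)=\Phi(f)$ implies $T_mf=f$, for all $f\in H_N$ and $m\in\mathbb Z$. It has *condition number at most $\kappa$* if, after multiplication by a positive constant, it is $1$-Lipschitz and satisfies

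$$\|\Phi(T_mf)-\Phi(f)\|_2\ge\kappa^{-1}\|T_mf-f\|_2,\qquad\forall f,m.$$

For every template $f$, the features of $T_mf$ then determine $m$ up to the periods of $f$. The map $\Phi$ does not depend on the template.

Two examples delimit the problem. A linear translation-resolving map must be injective on the range of $T_1-\mathrm{Id}$, so it needs $M\ge2N-2$. A discontinuous one needs only $M=1$, since it can report the lexicographic rank of $f$ among its translates.

## 4. Analytical results

### 4.1. Global properties

**Theorem 1.** *Let*

$$\mu(N):=\frac{2N}{p}+\min\{p-2,\,2\}.$$

*i) If $M<\mu(N)$, then for every continuous $\Phi:H_N\to\mathbb R^M$ and every $K>0$ there are $f\in\mathcal C^{N,K}_{\rm CART}$ and $m\in\mathbb Z$ with $T_mf\ne f$ and $\Phi(T_mf)=\Phi(f)$.*

*ii) There is a continuous, positively homogeneous, piecewise linear map $\Phi:H_N\to\mathbb R^{\mu(N)}$ that is translation-resolving and has finite condition number. All but two of its coordinates are linear.*

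*iii) The smallest dimension of a translation-resolving feature extractor $\Phi_\Omega$ is $N/2$ for even $N$ and $N/p+1$ for odd $N$. It is attained by an admissible network.*

*Proof.* See Appendix A. ∎

For $N=1021$, $1023$, and $1024$, the minimal dimensions are $2$, $342$, and $512$, respectively.

The mechanism is most easily seen for prime $N$. The single sample $f[0]$ leaves certain sets of translates tied. For non-constant $f$, these are proper subsets of $\mathbb Z_N$, and hence have no translation symmetry. We show that one additional complex feature can break all ties without symmetry, simultaneously and continuously.

**Remark 1.** For real-valued signals and odd $N$, the minimal number of real features is $N/p+\min\{p-2,2\}$. It equals three for every prime $N\ge5$. For real-valued signals and even $N$, we obtain only that it is $N/2$ or $N/2+1$. See the end of Appendix A.

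Theorem 1 gives no estimate of the condition number. The next result shows that most of the reduction in dimension survives when one is required.

**Theorem 2.** *There is an absolute constant $C$ such that the following holds.*

*i) For composite $N$, there is a map $H_N\to\mathbb R^M$ with $M\le64N/p$ and condition number at most $N^C$.*

*ii) For prime $N$ and every integer $k\ge1$, there is a map $H_N\to\mathbb R^M$ with $M\le33kN^{1/k}$ and condition number at most $N^{Ck}$.*

*iii) No map $H_N\to\mathbb R^M$ has condition number below $\sqrt{N/M}$.*

*Proof.* See Appendix C. ∎

By iii), a polynomial loss is unavoidable whenever the dimension is reduced polynomially. The maps in i) and ii) can also be realized by admissible networks, through the construction in Appendix A. These are existence results. They use non-standard pooling operators, and we do not claim that the maps can be evaluated efficiently.

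### 4.2. Local properties

**Theorem 3.** *Let $S$ divide $N$.*

*i) A translation-resolving Lipschitz pooling operator $H_N\to H_{N/S}$ exists if and only if $S\le2$.*

*ii) Let $S<N$, and let $\Phi:H_N\to(H_{N/S})^J$ be continuous and translation-resolving with $\Phi(T_Sf)=T_1\Phi(f)$. Then $J\ge S$.*

*Proof.* See Appendix D. ∎

For odd $N$, pooling by the factor $p$ fails by exactly one complex feature. Statement ii) is an instance of the isovariant Borsuk–Ulam principle (Wasserman, 1991). It shows that a layer obeying (2), with feature maps longer than one sample, can resolve translations only if it has at least $N$ features. The savings in Theorem 1 thus require giving up covariance on the rough grid.

### 4.3. A sharp coincidence theorem

**Theorem 4.** *Let $p$ be any prime, let $M\ge2$, and let $\mathbb Z_p$ act freely and orthogonally on $\mathbb S^r$. A continuous map $\mathbb S^r\to\mathbb R^M$ that is injective on every orbit exists if and only if*

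$$r\le(p-1)(M-2)+1.\tag{3}$$

*Proof.* See Appendix E. ∎

Necessity is classical for $p\le3$ and for $M=2$. For $p\ge5$, the threshold (1) would leave a gap of one real feature in Theorem 1.

## A. Appendix: Proof of Theorem 1

The proof has two ingredients, Theorem 4 and the tie-breaking result in Proposition B.1. Let $Q:=\{0,n,\dots,(p-1)n\}\subseteq\mathbb Z_N$.

We begin with i). The subspace $\{f:\sum_{a\in Q}T_af=0\}$ has real dimension $2n(p-1)$, and $Q$ acts freely on its sphere of radius $K/(2N)$. This sphere lies in $\mathcal C^{N,K}_{\rm CART}$, by linear interpolation of the samples. Suppose that $\Phi$ is injective on each of its $Q$-orbits. For $p=2$, the Borsuk–Ulam theorem gives $M\ge2n=\mu(N)$. For odd $p$, we pad $\Phi$ with zeros so that $M=\mu(N)-1\ge2$. Then (3) gives

$$M\ge2n+2-\frac2{p-1},$$

that is, $M\ge\mu(N)$. Both cases contradict the assumption.

We next prove ii), in three steps.

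*The linear features.* Let $\beta$ be the zero map $\mathbb C\to\mathbb R^0$ for $p=2$, the real part for $p=3$, and the identity of $\mathbb C$ for $p\ge5$. Set

$$Lf:=\big(\nabla f[0],\dots,\nabla f[n-2],\ \beta(f[0])\big)\in\mathbb R^{\mu(N)-2}.$$

Since $T_mf-f$ sums to zero, it vanishes whenever it is constant. In particular, every period of $\nabla f$ is a period of $f$.

Suppose $f$ is not aperiodic. Then it has a period at most $n$. If $L(T_mf)=Lf$, the signal $T_mf-f$ is constant on $n$ consecutive samples, hence constant, hence zero. So $L$ already resolves the translates of such signals.

*The non-linear feature.* Let $X$ be the set of aperiodic signals. We verify the three hypotheses of Proposition B.1, using its notation $X_A$ for the set on which the translates indexed by $A$ are tied.

(a) Let $Q'$ be a subgroup of prime order $q>p$. It is generated by $N/q\le n-1$. For $f\in X_{Q'}$, the signal $\nabla f$ would be $(N/q)$-periodic, which is impossible.

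(b) If $f\in X_{a+Q}$, then $\nabla f$ is constant on each residue class modulo $n$, except possibly that of $-1-a$. If this held for two different cosets, $\nabla f$ would be $n$-periodic.

(c) If $f\in X_Q$, then $f[j+ln]-f[j]=f[ln]-f[0]$ for $0\le j<n$. As $f$ is aperiodic, the numbers $f[ln]$, $0\le l<p$, are not all equal. Their images under $\beta$ are equal, so $X_Q=\emptyset$ for $p\ge5$. For $p=2$ they are two distinct numbers, and for $p=3$ they are three collinear numbers, not all equal. In both cases,

$$\sum_{l=0}^{p-1}f[ln]\,e^{2\pi il/p}\ne0.$$

The phase of this sum is the required map $\zeta$.

We obtain a continuous $\theta:X\to\mathbb C$ such that $(L,\theta)$ is injective on every orbit in $X$.

*Piecewise linearity and stability.* Partition $H_N$ into cells according to the signs (including zero) of the real and imaginary parts of all $f[j]$, $f[j]-f[j']$, and $\nabla f[j]-\nabla f[j']$. The cells are relatively open pointed convex cones, and translations permute them. On each cell, the sets $\{m:T_mf=f\}$ and $\{m:L(T_mf)=Lf\}$ are constant.

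For a non-zero cell $c$, let $v_c\in c$ be the sum of the unit vectors on the extreme rays of its closure. By barycentric subdivision, every $f\ne0$ is uniquely of the form

$$f=\sum_{i=1}^k\alpha_iv_{c_i},\qquad\alpha_i>0,$$

where $c_i$ is a proper face of $c_{i+1}$ and $f\in c_k$. Let $y(f)$ be the sum of those terms for which $v_{c_i}$ is aperiodic, and let $y(0):=0$. The map $y$ is continuous, piecewise linear, and positively homogeneous, and it commutes with translations. If $f$ is aperiodic, then $y(f)$ lies in the same cell as $f$.

The sums with all $v_{c_i}$ aperiodic and $\sum_i\alpha_i=1$ form a compact translation-invariant polyhedron $Z\subset X$. By compactness, $(L,\theta)$ remains injective on the orbits in $Z$ when $\theta|_Z$ is replaced by a sufficiently close piecewise linear map $\theta'$. Extend $\theta'$ homogeneously to the cone over $Z$ and set

$$\Phi(f):=\big(Lf,\ \theta'(y(f))\big).$$

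If $f$ is aperiodic, $m\not\equiv0$, and $L(T_mf)=Lf$, then the same tie holds at $y(f)$, and $\theta'$ breaks it. Hence $\Phi$ is translation-resolving.

For fixed $m$, consider the real $\ell_1$-norms of $\Phi(T_mf)-\Phi(f)$ and of $T_mf-f$. There is a covering of $H_N$ by finitely many finitely generated cones on each of which both are linear. The second vanishes at every generator at which the first does. It is therefore bounded by a multiple of the first. As $\Phi$ is Lipschitz, this proves ii).

We turn to iii). The lower bound $J:=\lceil\mu(N)/2\rceil$ follows from i). For the upper bound, write the map from ii) as $\Phi=(\phi_1,\dots,\phi_J):H_N\to\mathbb C^J$, scaled to be $1$-Lipschitz. For zero-mean $u$ and $\lambda\in\{1,\dots,J\}$, define

$$P(u+\lambda\|u\|_2):=\phi_\lambda(u),$$

where scalars stand for constant signals.

This function is Lipschitz on its domain. Indeed, let $h=u+\lambda\|u\|_2$ and $h'=u'+\lambda'\|u'\|_2$. Then $\|u-u'\|_2\le\|h-h'\|_2$, which settles the case $\lambda=\lambda'$. For $\lambda\ne\lambda'$,

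$$\|u\|_2\le\big|\lambda\|u\|_2-\lambda'\|u'\|_2\big|+J\|u-u'\|_2\le(J+1)\|h-h'\|_2.$$

The same holds for $u'$, and $|Ph-Ph'|\le\|u\|_2+\|u'\|_2$. Extend $P$ to a Lipschitz map $H_N\to H_1$.

Now take $D=3$, $\chi_0=\chi_1=0$, $\chi_2=1\in H_1$, and identity non-linearities. The first layer has a single filter, which removes the mean, and $P_1u:=\alpha(u+\|u\|_2)$. The second layer has $P_2:=\alpha P$ and $J$ filters, with $\hat g_\lambda[0]=\lambda J^{-2}$ and $\hat g_\lambda[k]=J^{-2}$ for $k\ne0$. The third has a zero filter and no pooling. For small $\alpha>0$ the network is admissible, and $\Phi_\Omega(f)=\alpha^2J^{-2}\Phi(u)$, where $u$ is the zero-mean part of $f$. Since $T_mu-u=T_mf-f$, this proves iii). ∎

For Remark 1, the subspace in i) has dimension $n(p-1)$. In ii), one takes $\beta=0$ for $p\le3$ and $\beta=\mathrm{Id}_{\mathbb R}$ for $p\ge5$. The arguments are otherwise unchanged.

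## B. Appendix: Breaking ties in the plane

Let $G=\mathbb Z_N$ act freely, by homeomorphisms $T_m$, on a metric space $X$, and let $L$ be a continuous map from $X$ to a Euclidean space. For non-empty $A\subseteq G$, define the closed set

$$X_A:=\{x\in X:\ L(T_ax)\text{ is the same for all }a\in A\}.$$

Note that $x\in X_{A+m}$ if and only if $T_mx\in X_A$. As before, $Q$ is the subgroup of order $p$.

**Proposition B.1.** *Assume that*

*(a) $X_{Q'}=\emptyset$ for every subgroup $Q'\ne Q$ of prime order;*

*(b) the sets $X_{a+Q}$, $0\le a<n$, are pairwise disjoint;*

*(c) there is a continuous $\zeta:X_Q\to\mathbb S^1\subset\mathbb C$ with $\zeta(T_nx)=e^{2\pi i/p}\zeta(x)$.*

*Then there is a continuous $\theta:X\to\mathbb C$ such that $(L,\theta)$ is injective on every orbit.*

We assemble planar configurations from their sub-configurations, an idea familiar from embedding calculus (Goodwillie & Weiss, 1999). Let $\mathrm{Conf}(A)$ be the space of injective maps $A\to\mathbb C$. It is a connected manifold with contractible universal cover (Fadell & Neuwirth, 1962). These spaces are related by restrictions $z\mapsto z|_B$ and by relabelings

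$$\sigma_m:\mathrm{Conf}(A+m)\to\mathrm{Conf}(A),\qquad(\sigma_mz)(a):=z(a+m).$$

Let $\mathcal A$ be the family of non-empty subsets of $G$ that contain no coset of a non-trivial subgroup. Each $A\in\mathcal A$ has $N$ distinct translates.

**Lemma B.1.** *There are universal covers $E(A)\to\mathrm{Conf}(A)$, $A\in\mathcal A$, and lifts of all restrictions and relabelings that obey the same composition rules as the maps they lift, with the following property.*

*For non-empty $C\subseteq G$, let $\widehat E(C)$ be the space of tuples $(z,(e_B))$, where $z\in\mathrm{Conf}(C)$, $B$ ranges over the proper subsets of $C$ in $\mathcal A$, $e_B\in E(B)$ lies above $z|_B$, and $e_B|_{B'}=e_{B'}$ for $B'\subseteq B$. Then $\widehat E(C)$ is non-empty and path-connected.*

*Proof of Proposition B.1.* Set $X^0:=\bigcup_aX_{a+Q}$. By (a), if $x\in X_A\setminus X^0$, then $A\in\mathcal A$.

We first treat $X^0$. The maps $\sigma_m$ define an action of $G$ on $\widehat E(G)$. Join a point $v\in\widehat E(G)$ to $\sigma_nv$ by a path, and concatenate the $p$ images of this path under the powers of $\sigma_n$. This gives $\gamma:\mathbb S^1\to\widehat E(G)$ with $\gamma(e^{2\pi i/p}u)=\sigma_n\gamma(u)$. By (b) and (c),

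$$\Gamma(T_mx):=\sigma_m\gamma(\zeta(x)),\qquad x\in X_Q,\ m\in G,$$

is a well-defined continuous equivariant map $X^0\to\widehat E(G)$.

Next, we construct continuous maps $e_A:X^0\cup X_A\to E(A)$, $A\in\mathcal A$, that agree on $X^0$ with the components of $\Gamma$ and satisfy

$$e_B(x)|_A=e_A(x)\quad(A\subseteq B),\qquad e_A(T_mx)=\sigma_me_{A+m}(x),\tag{4}$$

wherever the left-hand sides are defined. We use downward induction on $|A|$.

The map $e_A$ is already prescribed on the closed set formed by $X^0$ and the sets $X_B$ with $A\subsetneq B\in\mathcal A$. These prescriptions agree on $X^0$, by the definition of $\widehat E(G)$. If $x\in(X_B\cap X_{B'})\setminus X^0$, then $x\in X_{B\cup B'}$, because $B$ and $B'$ intersect. Thus $B\cup B'\in\mathcal A$, and both prescriptions equal $e_{B\cup B'}(x)|_A$.

A continuous map from a closed subset of a metric space into a contractible manifold extends to the whole space (Hu, 1965). Use this to define $e_A$ for one $A$ in each translation class. The second identity in (4) then defines the maps for the translates of $A$, unambiguously because these translates are distinct. The prescriptions are equivariant, so the resulting maps satisfy them too.

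Finally, set $\theta:=e_{\{0\}}:X\to E(\{0\})=\mathbb C$. By (4), the configuration below $e_A(x)$ is $a\mapsto\theta(T_ax)$. Let $m\ne0$ and $L(T_mx)=L(x)$. If $x\notin X^0$, then $\theta(x)$ and $\theta(T_mx)$ are the two points of the configuration below $e_{\{0,m\}}(x)$. If $x\in X^0$, they are two points of the configuration below $\Gamma(x)$. In both cases they differ. ∎

Lemma B.1 rests on the following fact about pure braids. Its proof is Moore's filling argument for simplicial groups; see (Berrick et al., 2006) for such structures on braid groups.

**Lemma B.2.** *Fix an injective $z:C\to\mathbb R$ and let $\pi_B:=\pi_1(\mathrm{Conf}(B),z|_B)$. Let elements $y_B\in\pi_B$ be given for all $B$ in a family of subsets of $C$ that is closed under taking subsets, with $y_B|_{B'}=y_{B'}$ for $B'\subseteq B$. Then there is $y\in\pi_C$ with $y|_B=y_B$ for all $B$ in the family.*

*Proof.* By adding minimal missing sets one at a time, it suffices to treat the family of all proper subsets of $C=\{b_1,\dots,b_k\}$. Start with $y=1$, and suppose that $y$ has the required restriction to $C\setminus\{b_j\}$ for all $j<i$. By compatibility,

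$$u:=\big(y|_{C\setminus\{b_i\}}\big)^{-1}y_{C\setminus\{b_i\}}$$

becomes trivial when any $b_j$, $j<i$, is forgotten.

Represent $u$ by a motion inside the strip $|\mathrm{Im}\,w|<1$. Define $\tilde u\in\pi_C$ by raising the point $b_i$ vertically to height $2$, performing this motion, and lowering $b_i$ again. Forgetting $b_i$ gives $u$. Forgetting $b_j$, $j<i$, gives the trivial element, since the corresponding null-homotopy can be compressed into the strip. Hence $y\tilde u$ has the required restrictions for all $j\le i$. ∎

*Proof of Lemma B.1.* We use induction on $|C|$. Suppose that the spaces $E(B)$ and their lifted maps have been constructed for all smaller $B\in\mathcal A$, and that the natural maps $E(B)\to\widehat E(B)$ are onto.

The space $\widehat E(C)$ is a covering space of $\mathrm{Conf}(C)$, because it is cut out of a finite fiber product of coverings by conditions that are open and closed. It is non-empty: fix $z$ and choose the $e_B$ in order of increasing $|B|$, using surjectivity at each step.

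For connectedness, take two points $(e_B)$ and $(e'_B)$ above the same real configuration $z$. As $E(B)$ is a universal cover, there is a unique $y_B\in\pi_B$ whose lift leads from $e_B$ to $e'_B$. By uniqueness, the $y_B$ are compatible with restriction. Lemma B.2 supplies a loop in $\mathrm{Conf}(C)$ whose lift joins the two points.

If $C\in\mathcal A$, let $E(C)$ be the universal cover of $\widehat E(C)$. It is a universal cover of $\mathrm{Conf}(C)$, and the components $e_B$ define the lifted restrictions. Do this for one $C$ in each translation class. For the distinct translates of $C$, use copies of $E(C)$, by means of the homeomorphisms $\sigma_m:\widehat E(C+m)\to\widehat E(C)$. All composition rules then hold by construction. ∎

## C. Appendix: Proof of Theorem 2

We reduce the number of nearly tied translates in rounds, in loose analogy with iterated color reduction (Cole & Vishkin, 1986). In the proofs of i) and ii), $\|\cdot\|$ is the maximum norm over real coordinates. Conversion to Euclidean norms affects only the constant $C$.

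**Lemma C.1.** *Let $2\le r\le N$, and let $Z\subset H_r$ be translation-invariant with $\|T_mx-x\|\ge N^{-2}$ for all $x\in Z$ and $r\nmid m$. Suppose that, for every $\eta\le N^{-2}$, $Z$ contains an $\eta$-net of at most $\eta^{-2s}$ points. Let $j,M$ be positive integers with $jM\ge8s$. Then there is an $N^6$-Lipschitz map $h:H_r\to[0,1]^M$ such that, for every $x\in Z$, at most $j$ residues $m$ modulo $r$ satisfy $\|h(T_mx)-h(x)\|\le N^{-12}$.*

*Proof.* Assign independent uniform values in $[0,1]^M$ to the points of the grid $N^{-4}\mathbb Z^{2r}$, and interpolate linearly on its standard (Kuhn) triangulation. The resulting map $h$ has Lipschitz constant at most $2rN^4\le N^6$.

Each value of $h$ is a convex combination in which some vertex has weight at least $1/(2r+1)\ge N^{-3}$. Distinct translates of $x\in Z$ use disjoint sets of vertices. For fixed $x$ and $j$ fixed non-zero residues $m$, the probability that all $h(T_mx)$ lie within $3N^{-12}$ of $h(x)$ is therefore at most $(6N^{-9})^{jM}\le N^{-6jM}$.

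Take a union bound over the residues and over an $N^{-18}$-net. The total probability is at most

$$N^{j+36s-6jM}\le N^{-jM/2}<1.$$

Passing from $x\in Z$ to a nearest net point changes each $h(T_mx)$ by at most $N^{-12}$, which proves the claim. ∎

For each divisor $r>1$ of $N$, let $V_r$ be the span of the complex exponentials of exact period $r$, viewed as a subspace of $H_r$. Let $Z_r$ be its unit sphere. We say that a map $\psi$ on $Z_r$ has *ambiguity at most $s$* if, for every $x\in Z_r$, at most $s$ residues $m$ satisfy $\|\psi(T_mx)-\psi(x)\|<1$.

*Initialization.* The real dimension of $V_r$ is $2\varphi(r)$, where $\varphi$ is Euler's function. Hence $Z_r$ has $\eta$-nets of size at most $(3/\eta)^{2\varphi(r)}\le\eta^{-4\varphi(r)}$. For $r\nmid m$, we have $\|T_mx-x\|_2\ge(4/r)\|x\|_2$ on $V_r$, so $\|T_mx-x\|\ge N^{-2}$ on $Z_r$. Lemma C.1 with $j=p-1$ yields an $N^{18}$-Lipschitz map $N^{12}h$ with ambiguity at most $p-1$ and $\lceil16\varphi(r)/(p-1)\rceil$ coordinates.

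*One round.* Let $\psi$ be $\Lambda$-Lipschitz with ambiguity at most $s<p$. Define

$$\nu_x[m]:=\max\{0,\ 1-\|\psi(T_mx)-\psi(x)\|\}.$$

The map $x\mapsto\nu_x$ is $2\Lambda$-Lipschitz, and

$$\|\nu_{T_ax}-T_{-a}\nu_x\|\le\|\psi(T_ax)-\psi(x)\|.\tag{5}$$

It takes values in the set $Z'$ of $[0,1]$-valued signals in $H_r$ with maximum $1$ and at most $s$ non-zero samples per period.

Every non-zero residue $m$ has order at least $p>s$. Starting from a maximum of $\nu\in Z'$ and moving in steps of $m$, one thus meets a zero within $s$ steps, so $\|T_m\nu-\nu\|\ge1/s$. Moreover, $Z'$ has $\eta$-nets of size at most $(2N/\eta)^s\le\eta^{-2s}$.

Given $j$, take $h$ from Lemma C.1 for $Z'$, with $\lceil8s/j\rceil$ coordinates, and set

$$\psi'(x):=\big(N^{19}\psi(x),\ N^{13}h(\nu_x)\big).$$

This map is $N^{20}\Lambda$-Lipschitz. If $\|\psi'(T_ax)-\psi'(x)\|<1$, then (5) gives $\|h(T_{-a}\nu_x)-h(\nu_x)\|\le2N^{-13}\le N^{-12}$. Hence $\psi'$ has ambiguity at most $j$.

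*Counting features.* For composite $N$, perform one round with $j=1$ for each $r$. If $N$ has $\omega\ge2$ prime factors, counted with multiplicity, it has at most $2^\omega$ divisors, and $2^\omega p\le4p^{\omega-1}\le4N/p$. The total number of coordinates is at most

$$\frac{16N}{p-1}+8p\,2^\omega\le\frac{64N}p.$$

For prime $N$, perform $k$ rounds, with $j=\lfloor(N-1)^{1-i/k}\rfloor$ in round $i$. This uses at most $16+17kN^{1/k}\le33kN^{1/k}$ coordinates.

*Assembly.* We now have maps $\psi_r$ with ambiguity one and Lipschitz constant at most $\Lambda=N^{18+20k}$, where $k=1$ in the composite case. Subtract constants so that $\|\psi_r\|\le2\Lambda$. The positively homogeneous extensions of the $\psi_r$ to $V_r$ are then $4\Lambda$-Lipschitz. With $f_r$ the orthogonal projection of $f$ onto $V_r$, set $\Phi(f):=(\psi_r(f_r))_r$. For $N\nmid m$,

$$\|\Phi(T_mf)-\Phi(f)\|\ge\max_{r\nmid m}\|f_r\|\ge\frac1{2N}\|T_mf-f\|.$$

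This proves i) and ii).

For iii), let $w$ be a standard Gaussian vector in $H_N\cong\mathbb R^{2N}$, and let $\Phi$ be $1$-Lipschitz. By the Gaussian Poincaré inequality, each coordinate of $\Phi(w)$ has variance at most one. As $T_1w$ has the law of $w$, we get $\mathbb E\|\Phi(T_1w)-\Phi(w)\|_2^2\le4M$, whereas $\mathbb E\|T_1w-w\|_2^2=4N$. ∎

## D. Appendix: Proof of Theorem 3

The case $S=1$ in i) is trivial. A divisor $S>1$ satisfies $S\ge p$, so $2N/S\ge\mu(N)$ holds exactly when $S=2$. Theorem 1 now gives i).

For ii), let $q$ be a prime factor of $N/S$. Then $\Phi$ intertwines the $\mathbb Z_q$-actions generated by $T_{N/q}$ and $T_{N/(Sq)}$. Let $V$ and $W$ be the orthogonal complements of the fixed subspaces in the domain and in the target. For non-zero $f\in V$, the vector $\Phi(f)$ is not fixed, so its projection onto $W$ is non-zero. Normalizing gives an equivariant map between the unit spheres of $V$ and $W$. Both actions are free, so such a map cannot lower the dimension (Dold, 1983). Hence

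$$2N(1-1/q)\le2J(N/S)(1-1/q),$$

that is, $J\ge S$. ∎

## E. Appendix: Proof of Theorem 4

Write $G=\mathbb Z_p$. We first prove existence under (3). Let $W$ be the space of real zero-mean $p$-periodic signals, let $T_1$ act on $\mathbb C$ as multiplication by $e^{2\pi i/p}$, and let $X$ be the unit sphere of $W^{M-2}\oplus\mathbb C$. Its dimension is $(p-1)(M-2)+1$. Set

$$L(w_1,\dots,w_{M-2},\zeta):=(w_1[0],\dots,w_{M-2}[0]).$$

Then $X_G$ is the unit circle of the last summand, and Proposition B.1 applies with $N=p$. It yields a map $X\to\mathbb R^M$ that is injective on orbits. Since $X$ is $(r-1)$-connected and the action on $\mathbb S^r$ is free, an equivariant map $\mathbb S^r\to X$ can be built cell by cell. The composition is the desired map.

We turn to the converse. For $p=2$, it is the Borsuk–Ulam theorem. Let $p$ be odd, so that $r$ is odd, and suppose that (3) fails. Passing to an invariant subsphere, we may assume

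$$r=(p-1)(M-2)+3.$$

A map $\Phi$ that is injective on orbits gives an equivariant map

$$g:\mathbb S^r\to F,\qquad g(x):=(\Phi(T_ax))_{a\in G},$$

where $F$ is the space of $p$-tuples of distinct points in $\mathbb R^M$, on which $G$ acts by cyclic permutation.

For $p=3$, this is excluded by (1). For $M=2$, the map $g$ would embed $\pi_1(\mathbb S^3/G)=G$ into $\pi_1(F/G)$, which is torsion-free because $F/G$ is an aspherical manifold. So let $p\ge5$ and $M\ge3$. With $t:=(p-1)(M-1)$, we then have

$$t/2<r+1\le t.\tag{6}$$

*Preliminaries.* All cohomology has coefficients in $\mathbb F_p$, and "free" refers to $\mathbb F_p[G]$-modules. We use two facts about $\mathcal R:=H^*(F)$.

1. We have $\mathcal R=\bigoplus_{j=0}^{p-1}\mathcal R_j$, with $\mathcal R_j$ in degree $j(M-1)$. The algebra is generated by $\mathcal R_1$, and $\dim\mathcal R_{p-1}=(p-1)!$. The module $\mathcal R_j$ is a direct sum indexed by the partitions of $G$ into $p-j$ blocks, and $G$ permutes the summands accordingly (Cohen, 1976; Blagojević et al., 2015, Theorem 3.1). Only the two trivial partitions are invariant, so $\mathcal R_j$ is free for $1\le j\le p-2$.

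2. The algebra is Koszul: $\mathrm{Tor}^{\mathcal R}_\ell(\mathbb F_p,\mathbb F_p)$ is concentrated in internal degree $\ell(M-1)$. Indeed, Cohen's basis $\omega_{a_1b_1}\cdots\omega_{a_jb_j}$, with $a_i<b_i$ and $b_1<\dots<b_j$, is a Poincaré–Birkhoff–Witt basis for his quadratic presentation, and algebras with such a basis are Koszul (Priddy, 1970).

Call a complex of $\mathbb F_p[G]$-modules with bounded cohomology *negligible* if its Tate hypercohomology vanishes (Brown, 1982, Chapters VI and VII). This property is invariant under quasi-isomorphisms. If two terms of a short exact sequence are negligible, so is the third. A single module is negligible exactly when it is free. In particular, bounded complexes of free modules are negligible, as are complexes whose cohomology is bounded and free.

We will show that the existence of $g$ makes $\mathcal R_{p-1}$ negligible. This is impossible, as $p$ does not divide $(p-1)!$.

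*The mapping cone.* Let $Y$ be the mapping cone of $g$, with its $G$-fixed cone point $y_0$. Let $\mathcal C:=C^*(Y,y_0)$ be the non-unital algebra of relative singular cochains. The group acts freely on the manifolds $F$ and $\mathbb S^r$, so their cochain complexes are negligible. Hence so is $\mathcal C$.

Set $\mathcal H:=H^*(\mathcal C)$ and $\mathcal R_+:=\bigoplus_{j\ge1}\mathcal R_j$. Since $\mathcal R$ is generated in degree $M-1<r$, the map $g^*$ vanishes on $\mathcal R_+$. Restriction is therefore a surjective algebra map $\mathcal H\to\mathcal R_+$, whose kernel is spanned by one class $e$ of degree $r+1$.

By (6), the homogeneous parts of $\mathcal H$ and $\mathcal R_+$ in degrees at most $t/2$ are free. The tensor product of a free module with any module is free. Consequently,

$$\mathcal H^{\otimes\ell}\text{ and }\mathcal R_+^{\otimes\ell}\text{ are free in all degrees }q\le t,\quad\text{for }\ell\ge2.\tag{7}$$

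*A truncated bar complex.* For a non-unital differential graded algebra $\mathcal U$, let $\mathrm{Bar}(\mathcal U)$ be the total complex of

$$\cdots\to\mathcal U^{\otimes3}\to\mathcal U^{\otimes2}\to\mathcal U.$$

The horizontal maps are the alternating sums of products of adjacent factors. A tensor of length $\ell$ and internal degree $q$ has total degree $q-\ell+1$. If $\mathcal U$ has zero differential, let $\mathrm{Bar}_q(\mathcal U)$ be the summand of internal degree $q$.

Let $\tau_{\le q}$ denote canonical truncation, which keeps all cochains below degree $q$ and the cocycles in degree $q$. For $0\le q\le t$, let $\mathcal B_q\subseteq\mathrm{Bar}(\mathcal C)$ be the subcomplex with columns $\tau_{\le q}(\mathcal C^{\otimes\ell})$, $1\le\ell\le t$. Then $\mathcal B_0=0$. By the Künneth formula, taking cohomology classes in internal degree $q$ gives a quasi-isomorphism

$$\mathcal B_q/\mathcal B_{q-1}\to\mathrm{Bar}_q(\mathcal H).\tag{8}$$

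The first column of $\mathcal B_t$ is quasi-isomorphic to $\mathcal C$, since $\mathcal H$ vanishes above degree $t$. The other columns have free cohomology, by (7). Hence $\mathcal B_t$ is negligible.

*Low degrees.* By Koszulness, $\mathrm{Bar}_q(\mathcal R_+)$ has cohomology only if $q=j(M-1)$, and then only in total degree $j(M-2)+1$. For $q\le t$, this degree is at most $r-2$.

The kernel of the surjection $\mathrm{Bar}_q(\mathcal H)\to\mathrm{Bar}_q(\mathcal R_+)$ is spanned by tensors with a factor $e$, which have total degree at least $r+1$. The induced map on cohomology is thus bijective below degree $r$ and injective in degree $r$. With (8), we get $H^r(\mathcal B_q/\mathcal B_{q-1})=0$, and by induction $H^r(\mathcal B_q)=0$, for all $q\le t$.

Let $\mathcal B'_q:=\tau_{\le r-1}\mathcal B_q$, where the truncation is now in total degree. The inclusion $\mathcal B'_q\subseteq\mathcal B_q$ induces isomorphisms on cohomology up to and including degree $r$. By the five lemma, $\mathcal B'_q/\mathcal B'_{q-1}\to\mathcal B_q/\mathcal B_{q-1}$ induces isomorphisms below degree $r$. The composite

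$$\mathcal B'_q/\mathcal B'_{q-1}\to\mathrm{Bar}_q(\mathcal R_+)\tag{9}$$

is therefore a quasi-isomorphism, since neither side has cohomology in degrees $r$ and above.

*Conclusion.* For $q<t$, the complex $\mathrm{Bar}_q(\mathcal R_+)$ is bounded and consists of free modules. By (9) and induction, $\mathcal B'_{t-1}$ is negligible. Applying (9) with $q=t$, we see that

$$\mathcal B'_t\to\mathrm{Bar}_t(\mathcal R_+)$$

induces an isomorphism on Tate hypercohomology. This map factors through the negligible complex $\mathcal B_t$, so $\mathrm{Bar}_t(\mathcal R_+)$ is negligible. By (7), all its terms of length $\ell\ge2$ are free. Its remaining term $\mathcal R_{p-1}$ is thus negligible, which is the desired contradiction. ∎
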